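# Maximal Gain from Entanglement in Estimation of a Shift Parameter

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Quantum estimation theory [9] allows two ways of treating $n$ independent copies of a state. One can measure the copies one by one and process the outcomes classically, or measure a single entangled observable on all of them. Three groups of results on the difference between these methods are relevant here.

1) Regular models. Holevo [10] considered the family of pure states $\psi_\theta=e^{-i\theta A}\psi$. When $A$ has finite variance, he showed that the optimal entangled covariant estimate can gain a constant factor over the optimal covariant measurement of each copy. He also records a remark of Hayashi and Matsumoto: among locally unbiased estimates this gain disappears if the separate measurements are chosen adaptively, as in [7]. Gaps which survive adaptation are known for mixed states with several parameters [2].

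2) Irregular models. For the rectangular wave function on $[-a,a]$, the asymptotic variances found in [10] are $a^2/(2n^2)$ for the entangled estimate and $2a^2/n^2$ for position measurements. The latter thus need twice as many copies. Lower bounds for nondifferentiable models are given in [17]. The theorem of [3] on Fisher information yields the asymptotics of the entangled variance for stable limit laws.

3) Finite families. Any $N$ well separated pure states can be identified from $O(\log N)$ separately measured copies [16]. For polynomial phase states, entangled measurements save a factor which grows with the dimension [1].

In this paper we ask how large the gain can be in Holevo's model, with one fixed pure state and one real parameter. Let $m(n)$ be the number of separately measured copies needed to match the optimal entangled variance for $n$ copies. Suppose that the optimal variance for one copy is finite and that $A$ has a finite moment of order $\alpha<2$. We prove that

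$$m(n)\le\Big(\frac1\alpha-\frac12+o(1)\Big)\frac{n\log n}{\log\log n},$$

and that for some state this bound, including the constant, is attained along a subsequence. For that state adaptation can improve only the constant. At equal sample sizes, the ratio of the best adaptive risk to the entangled variance exceeds a power of $n$ infinitely often. Without a moment condition, $m(n)$ is subexponential and obeys no better bound.

Sec. 2 contains the definitions and Sec. 3 the upper bound. In Sec. 4 we construct sparse spectra which hide the shift from separate measurements, an effect akin to locking of classical information [8]. These spectra give the extremal state in Sec. 5. The case of no moments is treated in Sec. 6.

The constant is exact for measurements fixed in advance. For adaptive measurements we determine it only within a factor of 20. Our lower bounds do not cover procedures which return to a copy already measured.

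## 2. Entangled and Unentangled Estimates

Let $A$ be a selfadjoint operator in a separable Hilbert space $\mathcal H$, having probability density $p$ in the state $\psi$. Put

$$\psi_\theta=e^{-i\theta A}\psi,\qquad f(x)=\langle\psi|\psi_x\rangle,\qquad J(p)=\int\frac{p'^2}{p}.$$

The Fisher information $J$ is convex and does not increase under convolution. By [10, Theorem 1 and Sec. 3], the least variance of a covariant estimate on $n$ copies is

$$D_n^*=\tfrac14J(p^{*n}).$$

We always assume $D_1^*<\infty$. The optimal observable $M_*$ for one copy is then unbiased and has variance $D_1^*$.

An estimate on $m$ copies is *semiclassical* if it is a possibly randomized function of the outcomes of $m$ measurements, one on each copy. These are arbitrary probability operator valued measures fixed in advance. The estimate is *adaptive* if each measurement may depend on the preceding outcomes. Let $D_m^{sc}$ and $D_m^{ad}$ be the infima of the risk $\sup_\theta\mathsf E_\theta(\hat\theta-\theta)^2$ over these classes. Define

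$$m^{sc}(n)=\min\{m:D_m^{sc}\le D_n^*\},\qquad m^{ad}(n)=\min\{m:D_m^{ad}\le D_n^*\}.$$

Both are finite, since $D_m^{ad}\le D_m^{sc}\le D_1^*/m$. Below, $C$ and $c$ denote positive constants which may change from line to line.

Let $A^{(n)}$ be the generator on $n$ copies, let $u=(p^{*n})'/p^{*n}$, and put $\chi=i\,u(A^{(n)})\psi^{\otimes n}$. Integration by parts gives

$$\langle\chi|\psi_x^{\otimes n}\rangle=xf(x)^n,\qquad\|\chi\|^2=4D_n^*.\tag{1}$$

In particular, with $F(x)=|f(x)|^n$,

$$|x|F(x)\le2\sqrt{D_n^*}.\tag{2}$$

For unit vectors write $\rho(u,v)=n(1-|\langle u|v\rangle|^2)$, and let $\rho(x)=\rho(\psi,\psi_x)$. Then $\sqrt\rho$ satisfies the triangle inequality. We have $F\le e^{-\rho/2}$ always, and $F\sim e^{-\rho/2}$ uniformly for $\rho\le\log n$. The outcome distributions of any measurement on $m$ copies of $u$ and of $v$ differ in total variation by at most

$$\big[m(1-|\langle u|v\rangle|^2)\big]^{1/2}.\tag{3}$$

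We shall use the operator form of Bombieri's inequality [4]:

$$\sum_j\|W_j^*\varphi\|^2\le\|\varphi\|^2\max_j\sum_l\|W_j^*W_l\|.\tag{4}$$

It follows by applying the Schur test to the block matrix $(W_j^*W_l)$.

Finally, we need the *Gaussian measurement*, an infinite dimensional version of the random measurements of [16], [11]. Let $z:\mathcal H\to L^2(\gamma)$ be a linear isometry taking an orthonormal basis to independent standard complex Gaussian variables. The observable $B\mapsto z^*1_Bz$ has density $|z(v)|^2$ with respect to $\gamma$ in the state $v$. Wick's formula gives

$$\mathsf E_v\,z(a)\overline{z(b)}=\langle b|a\rangle+\langle b|v\rangle\langle v|a\rangle.\tag{5}$$

The nonzero eigenvalues of $|u\rangle\langle u|-|v\rangle\langle v|$ are $\pm(\rho(u,v)/n)^{1/2}$. Hence $X=|z(u)|^2-|z(v)|^2$ satisfies, with respect to $\gamma$,

$$\|X\|_2^2=2\rho(u,v)/n,\qquad\|X\|_4^2\le C\rho(u,v)/n.\tag{6}$$

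By Hölder's inequality, $\|X\|_2^2\le C\,\||z(u)|-|z(v)|\|_2\,\|X\|_4$. Therefore

$$\int|z(u)z(v)|\,d\gamma\le1-c\rho(u,v)/n.\tag{7}$$

## 3. The Upper Bound

In this Section we assume:

(A) *$D_1^*<\infty$ and $\int|\lambda|^\alpha p(\lambda)\,d\lambda<\infty$, where $0<\alpha<2$.*

Put $\kappa=1/\alpha-1/2$ and $b_n=\log n/\log\log n$.

**Theorem 1.** *Under the assumption (A),*

$$\limsup_{n\to\infty}\frac{m^{sc}(n)}{nb_n}\le\kappa .$$

The bound comes from the following balance. A rough estimate leaves about $n^\kappa$ distinguishable values of $\theta$. With $Rn$ copies one can confine the state to a ball $\rho\le s$, where $s\approx\kappa\log n/R$. Inside this ball, separate measurements can imitate the entangled estimate at the price of a factor of about $e^s$ in copies. The two costs meet at $s\approx\log\log n$.

The first step is given by the next lemma. It is proved in the Appendix by the progressive mixture method [19].

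**Lemma 1.** *For $0<\delta<1/4$ there is $\varepsilon>0$ with the following property. Let $\mathcal G$ be a finite set of unit vectors whose overlaps have modulus at least $1-\varepsilon$. From $m$ Gaussian outcomes one can compute a unit vector $e$ such that, in each state $v\in\mathcal G$ and for each $0<\eta<1$, with probability at least $1-\eta$*

$$1-|\langle e|v\rangle|^2\le\frac{\log|\mathcal G|+\delta^{-1}\log(1/\eta)}{(1-2\delta)m}.$$

For the second step we estimate the polynomial in (1). A direct variance bound would give the factor $e^{2s}$. We obtain $e^s$ at every point which cannot be brought appreciably closer to the origin by a shift from a short list.

**Lemma 2.** *Let $s=s_n\to\infty$, $s\le\log\log n$, and let $R\ge6s$ be an integer. For large $n$ there are a set $\mathcal L\subset\{y:\rho(y)\le5s\}$ with $|\mathcal L|\le2e^{3s}$ and a function $\hat y$ of $Rn$ Gaussian outcomes such that*

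$$\mathsf E_y(\hat y-y)^2\le C\big(se^s/R+n^{-1/2}\big)D_n^*$$

*whenever*

$$\rho(y)\le2s+6,\qquad\rho(y-l)\ge\rho(y)-3\quad\text{for all }l\in\mathcal L.\tag{8}$$

*Proof.* Let $\Pi=I-|\psi\rangle\langle\psi|$. For $\rho(y)\le5s$ put

$$u_y=\overline{f(y)}\,\Pi\psi_y,\qquad v_y=\psi+u_y,\qquad\tilde v_y=\frac{\psi_y}{f(y)}=\psi+\frac{u_y}{|f(y)|^2}.$$

Note that $\|u_y\|^2\le5s/n$. Divide the outcomes into $n$ groups of $R$. With a group $z_1,\dots,z_R$ associate the random linear functional

$$Z(a)=\langle\psi|a\rangle+\frac1R\sum_rz_r(\Pi a)\overline{z_r(\psi)}.$$

By (5), $\mathsf E_yZ(a)=\langle v_y|a\rangle$. A standard complex Gaussian variable has sixth absolute moment 6, so Hölder's inequality gives

$$\mathsf E_y|Z(a)|^2\le|\langle v_y|a\rangle|^2+6R^{-1}\|\Pi a\|^2.$$

Let $Y=(Z_1\otimes\dots\otimes Z_n)(\chi)$, defined for finite tensors and then by mean square continuity. The definition does not depend on $y$, because all outcome distributions are absolutely continuous with respect to $\gamma^{\otimes Rn}$. Put $\hat y=\operatorname{Re}Y$.

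We have $\mathsf E_yY=\langle v_y^{\otimes n}|\chi\rangle$, while $\langle\tilde v_y^{\otimes n}|\chi\rangle=y$ by (1). Thus the bias is at most

$$n\|v_y-\tilde v_y\|\,\|\tilde v_y\|^{n-1}\|\chi\|\le Cs^{3/2}e^{3s}n^{-1/2}\|\chi\|.$$

Its square is at most $n^{-1/2}D_n^*$ for large $n$.

The polynomial $x\mapsto(|v_y\rangle\langle v_y|+x\Pi)^{\otimes n}$ has positive operator coefficients. Subtracting its constant term and comparing $x=6/R$ with $x=1/s$, we find

$$\operatorname{Var}_yY\le\frac{6s}R\,\frac{\|W_y^*\chi\|^2}{F(y)^2},\tag{9}$$

where $W_y=F(y)B_y^{\otimes n}$ and $B_y=|v_y\rangle\langle\psi|+s^{-1/2}\Pi$.

In the decomposition $\mathbb C\psi\oplus\psi^\perp$, the operator $B_y^*B_{y'}$ has diagonal blocks $\langle v_y|v_{y'}\rangle=1+o(1)$ and $s^{-1}I$. Its off-diagonal blocks have norm at most $\sqrt{5/n}$. Hence its norm is at most $|\langle v_y|v_{y'}\rangle|+10/n$. Also

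$$|\langle v_y|v_{y'}\rangle|=|\langle\tilde v_y|\tilde v_{y'}\rangle|+O(s^2/n^2)=\frac{|f(y-y')|}{|f(y)f(y')|}+O(s^2/n^2).$$

Taking $n$-th powers, we obtain, with $C_0=e^{12}$,

$$\|W_y^*W_{y'}\|\le C_0F(y-y').\tag{10}$$

For each $\tau=2^j\ge e^{-3s}$, $j\in\mathbb Z$, consider the set

$$\mathcal E_\tau=\{y:\rho(y)\le5s,\ \|W_y^*\chi\|^2>2C_0\tau\|\chi\|^2\}.$$

Suppose that $k\ge1$ of its points satisfy $F(y-y')\le\tau$ pairwise. Then (4) and (10) give $2\tau k<1+\tau k$, so $k<1/\tau$. In particular, $\mathcal E_\tau$ is empty for $\tau\ge1$. Let $\mathcal L_\tau$ be a maximal subset of this kind, and put $\mathcal L=\bigcup_\tau\mathcal L_\tau$. Then $|\mathcal L|\le2e^{3s}$.

If $y$ satisfies (8), then $F(y)\ge ce^{-s}$ and $F(y-l)\le5F(y)$ for all $l\in\mathcal L$. Choose $\tau$ with $5F(y)\le\tau<10F(y)$. Maximality of $\mathcal L_\tau$ forces $y\notin\mathcal E_\tau$. So the right side of (9) is at most $CsD_n^*/(RF(y))\le Cse^sD_n^*/R$. $\Box$

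*Proof of Theorem 1.* Fix $\kappa'>\kappa$. Choose $0<\delta<1/4$ with $\kappa+4\delta<(1-\delta)(1-2\delta)\kappa'$, and put $s=(1-\delta)\log\log n$. We construct an estimate with risk $o(D_n^*)$ from $(\kappa'+o(1))nb_n$ copies.

The first $n$ copies are measured with $M_*$ and all the others with the Gaussian measurement, so the estimate is semiclassical. Each step below uses fresh outcomes, and all bounds are uniform in $\theta$. By (A), $\rho(x)\le Cn|x|^\alpha$. Thus (2) gives $D_n^*\ge cn^{-2/\alpha}$. Put $K=2/\alpha+1$.

*Step 1.* Divide the outcomes of $M_*$ into $2l+1$ groups of nearly equal size, and let $\theta_0$ be the median of the group means. By Chebyshev's inequality,

$$\mathsf P(|\theta_0-\theta|>t)\le C_l(nt^2)^{-l-1}.$$

Let $\Delta$ be the interval with centre $\theta_0$ and radius $n^{-1/2+\delta}$. The final estimate will lie in $\Delta$. For a sufficiently large fixed $l$, the event $\theta\notin\Delta$ therefore contributes $O(n^{-K})$ to the risk. From now on let $\theta\in\Delta$.

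*Step 2.* Using $\lceil n\sqrt{\log n}\rceil$ outcomes, maximize the likelihood over $\Delta\cap n^{-K'}\mathbb Z$, and call the maximizer $\theta_1$. By (3), for large fixed $K'$, replacing $\theta$ by the nearest grid point $\theta'$ changes the outcome distribution by at most $n^{-K}$. By (7),

$$\mathsf P_{\theta'}(\theta_1=x)\le\exp\big(-c\sqrt{\log n}\,\rho(x-\theta')\big).$$

Summing over the grid shows that $\rho(\theta_1-\theta)\le C_1\sqrt{\log n}$ outside an event of probability $2n^{-K}$. That event again contributes $O(n^{-K})$. Outside it, (2) gives

$$|\theta_1-\theta|\le r_1:=2\sqrt{D_n^*}\,e^{C_1\sqrt{\log n}}.$$

The final estimate will be projected onto $\Delta\cap[\theta_1-r_1,\theta_1+r_1]$, and will equal $\theta_1$ if a later step cannot be carried out. Consequently, from now on events of probability at most $\exp(-(\log n)^{0.6})$ contribute $o(D_n^*)$. We call them negligible.

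*Step 3.* Let $\mathcal G$ consist of the points $x\in\Delta\cap n^{-1/\alpha-\delta}\mathbb Z$ with $\rho(x-\theta_1)\le\log n$. It has at most $3n^{\kappa+2\delta}$ elements and contains a point $\theta'$ with $\rho(\theta-\theta')\le Cn^{-\alpha\delta}$. Apply Lemma 1 to the corresponding vectors, with $m=\lceil\kappa'nb_n\rceil$ and $\eta=n^{-\delta^2}$. By (3) and the choice of $\delta$, outside a negligible event $\rho(e,\psi_{\theta'})\le s$.

In $\{x\in\mathcal G:\rho(e,\psi_x)\le s\}$ choose a maximal subset $\mathcal K$ whose distinct points satisfy $F(x-x')\le e^{-s}/4$. Apply (4) to the vectors $\psi_x^{\otimes n}$, $x\in\mathcal K$, with $\varphi$ the $n$-th tensor power of the vector $e$. This gives

$$|\mathcal K|e^{-s}/2\le1+|\mathcal K|e^{-s}/4,$$

so $|\mathcal K|\le4e^s$. Every $x\in\mathcal K$ satisfies $\rho(\theta-x)\le5s$. By maximality, some $x\in\mathcal K$ has $F(\theta'-x)>e^{-s}/4$, and hence $\rho(\theta-x)\le2s+3$.

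*Step 4.* Start from any point of $\mathcal K$ and perform the following descent. At the current point $x$, consider the candidates $x'\in\mathcal K\cup(x+\mathcal L)$. As long as $\rho(\theta-x)\le5s$, they satisfy $\rho(x-x')\le20s$. By (5) and (6), the statistic

$$n\big(|z(\psi_{x'})|^2-|z(\psi_x)|^2\big)$$

has mean $\rho(\theta-x)-\rho(\theta-x')$ and second moment at most $Cns$. Take the median of $\lceil(\log n)^{2/3}\rceil$ averages, each over $\lceil C'ns\rceil$ outcomes. This estimates the mean within 1, except with probability $\exp(-c(\log n)^{2/3})$.

Move to a candidate whose estimate is at least 2, and stop if there is none. Outside a negligible event, each move lowers $\rho(\theta-x)$ by at least 1. So we may allow at most $5s+1$ rounds, and at the end $y=\theta-x$ satisfies (8). This step uses $O(ns^2(\log n)^{2/3})=o(nb_n)$ copies.

*Step 5.* Apply Lemma 2 with $\psi_x$ in place of $\psi$, which by covariance leaves $\mathcal L$ unchanged. Take $R=\lceil(\log n)^{1-\delta/2}\rceil=o(b_n)$. Since $se^s/R\to0$, the estimate $x+\hat y$ has conditional mean square error $o(D_n^*)$. Projection onto an interval containing $\theta$ does not increase this error. $\Box$

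## 4. Sparse Spectra

Fix $0<\delta<1/10$. Let $w(t)$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has finite variance and is bounded by 1, and its Fourier transform vanishes outside $[-1,1]$.

Let $h\ge\max(16,2/\delta)$ be a multiple of 4, to be fixed in Lemma 4 as a function of $\delta$. For large $N$ put

$$d=\lfloor N^{1/(2h+1)}\rfloor,\qquad k=4(2h+1).$$

In this Section constants may depend on $\delta$. We write $g_\tau$ for the centred normal density of variance $\tau$, and $\hat\pi(\mu)=\int e^{-i\mu t}\pi(t)\,dt$.

**Lemma 3.** *For all large $N$ there are distinct $\mu_1,\dots,\mu_d\in[N,2N]$ with the following properties.*

*(a) If $t$ has density $w$ and $\zeta_j=e^{-i\mu_jt}$, then every polynomial of degree at most $2h$ in the $\zeta_j,\bar\zeta_j$ has the same mean as for independent $\zeta_j$ uniform on the unit circle.*

*(b) If $\nu$ is the uniform distribution on $\{\mu_j\}$ and $\tau=(\log N)^{-2}$, then $J(g_\tau*\nu^{*k})\le N^{-1/2}$.*

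*(c) If $0\le\pi\le N^{1-\delta}w$ and $1/2\le\int\pi\le3/2$, then*

$$\sum_j|\hat\pi(\mu_j)|^2+\sum_{j\ne l}|\hat\pi(\mu_j-\mu_l)|^2\le Cd(\log N)^{-2}.$$

Independent uniform frequencies have these properties with probability tending to one (see Appendix). Property (a) is the familiar feature of sets with distinct sums [15]. Property (b) says that a few excitations, taken together, have a wide and smooth spectrum. We now show that separate measurements need about $\log N$ excitations to profit from this width.

For $0<q\le1/2$ and an orthonormal basis $e_0,\dots,e_d$ put

$$\phi_t=\sqrt{1-q}\,e_0+\sqrt{q/d}\sum_{j=1}^de^{-i\mu_jt}e_j,\qquad\sigma=\operatorname{diag}(1-q,\,q/d,\dots,q/d).$$

Given a measurement, let $Q$ be its distribution in the state $\sigma$. Let $\ell_t$ be the density, with respect to $Q$, of its distribution in the state $\phi_t$. Define

$$H(t)=\int\ell_t\log\ell_t\,dQ,\qquad G(t)=\int(\ell_t-1)^2dQ.$$

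**Lemma 4.** *If $h$ is large enough in terms of $\delta$, then for all large $N$, all $q$ and every measurement,*

$$\int Hw\le(1+\delta)q,\qquad\int Gw\le2q,\qquad\int(G-2.1q)_+\,w\le qN^{-0.12}.$$

The last inequality transfers concentration through matching moments, as in [12].

*Proof.* Refinement of a measurement increases $H$ and $G$, so we may assume that it has rank one. Then

$$\ell_t=|a+\xi|^2,\qquad\xi=\sum_jc_j\zeta_j,\qquad x:=\sum_j|c_j|^2=1-|a|^2,$$

where $a$ and $c_j$ are functions of the outcome. Normalization of the measurement gives

$$\int c_j\bar c_l\,dQ=\frac qd\,\delta_{jl},\qquad\int x\,dQ=q.\tag{11}$$

Let $\mathsf E$ denote the mean over independent uniform $\zeta_j$. Expanding powers gives $\mathsf E|\xi|^{2r}\le r!\,x^r$. Hence

$$\mathsf E(\ell-1)^2\le2x,\qquad\mathsf E(\ell-1)^4\le Cx^2,\qquad\mathsf E\ell^r\le(Cr)^r.\tag{12}$$

With Lemma 3(a), this proves the second assertion.

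We use two results of Weissler [18], in their tensorized form on the torus. The first is the logarithmic Sobolev inequality $\mathsf Eu^2\log u^2\le2\mathsf E|\nabla u|^2$ for $\mathsf Eu^2=1$. The second is hypercontractivity, which gives $\|u\|_r\le(r-1)^2\|u\|_2$ for $r\ge2$ and polynomials $u$ of degree at most 4.

Regard $G$ as such a polynomial. Its derivative with respect to $\arg\zeta_j$ has modulus at most $4|\int(\ell-1)\overline{(a+\xi)}\,c_j\,dQ|$. Poincaré's inequality, Bessel's inequality for the system (11), and (12) give

$$\mathsf E(G-\mathsf EG)^2\le\mathsf E|\nabla G|^2\le\frac{16q}d\int\mathsf E(\ell-1)^2\ell\,dQ\le\frac{Cq^2}d.$$

For the even number $r=h/2$, Lemma 3(a) applies to $(G-\mathsf EG)^r$. Therefore

$$\int(G-2.1q)_+\,w\le(0.1q)^{1-r}\,\mathsf E(G-\mathsf EG)^r\le C_h\,q\,d^{-h/4}.$$

Since $h/(8h+4)>0.12$, the third assertion follows.

For the first assertion, put $\eta(\ell)=\ell\log\ell-\ell+1$. On the circle, the derivative of $|b+ce^{i\vartheta}|$ has mean square $\frac12\min(|b|,|c|)^2$. Thus the logarithmic Sobolev inequality for $u=|a+\xi|$ gives $\mathsf E\eta(\ell)\le x$. By (11), it remains to show that property (a) implies

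$$\int\eta(\ell_t)w(t)\,dt\le(1+\delta)x$$

for all sufficiently large $h$, whatever $d$, $a$ and the $c_j$ may be.

Otherwise there are counterexamples with $h\to\infty$. Take the distributions of $\ell$ under $w$ and under $\mathsf E$, and multiply each by $(\ell-1)^2/x$. The resulting two measures have equal moments up to order $h-2$. By (12), their masses are bounded and their $r$-th moments are at most $(Cr)^r$ in this range. Along a subsequence both converge weakly, together with their moments. The limits coincide by Carleman's criterion. Integrating the bounded continuous function $\eta(\ell)/(\ell-1)^2$ gives a contradiction. $\Box$

Now consider a procedure on $m$ copies. Let $P_t$ and $Q$ be the distributions of its outcomes in the states $\phi_t^{\otimes m}$ and $\sigma^{\otimes m}$.

**Lemma 5.** *Suppose that the procedure is semiclassical and $mq\le(1-5\delta)\log N$, or that it is adaptive and $mq\le\frac1{20}\log N$. Then there is a probability density $w_0\le2w/\delta$ such that the total variation distance between $\int P_t\,w_0(t)\,dt$ and $Q$ is $o(1)$ as $N\to\infty$, uniformly in $q$, $m$ and the procedure.*

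*Proof.* Let $\ell_r,H_r,G_r$ refer to the $r$-th measurement, and put $L_r=\ell_1\cdots\ell_r$. Let $\mathsf P$ be the joint distribution of $t$ and the outcomes for the prior $w_0$. We first choose $w_0$ so that

$$\mathsf P\big(\max_rL_r>N^{1-2\delta}\big)=o(1).\tag{13}$$

In the semiclassical case, the set where $\sum_rH_r(t)\le(1+2\delta)mq$ has $w$-measure at least $\delta/2$, by Lemma 4 and Markov's inequality. Let $w_0$ be $w$ conditioned on this set. Given $t$ in the set, the variables $\log\ell_r$ are independent. Their means are nonnegative and add up to at most $(1-3\delta)\log N$. Their variances are at most $G_r(t)$, because $\ell\log^2\ell\le(\ell-1)^2$. Kolmogorov's inequality bounds the probability in (13) by $4mq/(\delta^3\log^2N)=o(1)$.

In the adaptive case take $w_0=w$. Let $\tau$ be the first $r$ with $L_r>N^{0.11}$, or $m$ if there is none. Lemma 4 holds for each history of outcomes, and $L_{r-1}\le N^{0.11}$ on $\{\tau\ge r\}$. Changing measure to $w\otimes Q$, we get

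$$\mathsf E_{\mathsf P}\sum_{r\le\tau}(G_r-2.1q)_+\le mqN^{-0.01}=o(1).$$

So, with probability tending to one, $\prod_{r\le\tau}(1+G_r)\le e^{2.1mq+1}\le eN^{0.105}$. Under $\mathsf P$, the sequence $L_r/\prod_{j\le r}(1+G_j)$ is a nonnegative martingale of mean one. Hence $\mathsf P(L_\tau>N^{0.11})\le o(1)+eN^{-0.005}$, which proves (13).

Next we discard each value of $t$ as soon as its likelihood becomes large, in the spirit of [13]. Put

$$\pi_r=w_0L_r\,\mathbf 1\{\max_{j\le r}L_j\le N^{1-2\delta}\},\qquad Z_r=\int\pi_r\,dt,\qquad Y_r=\int\pi_{r-1}(\ell_r-1)\,dt.$$

Then $Z_0=1$ and $Z_r=Z_{r-1}+Y_r-K_r$ with $K_r\ge0$. The sum $\sum_r\mathsf E_QK_r$ equals the probability in (13).

Under $Q$ the $Y_r$ are martingale differences. If $M_r$ is the $r$-th measurement, then $Y_r$ is the density of $\operatorname{Tr}BM_r(\cdot)$ with respect to $\operatorname{Tr}\sigma M_r(\cdot)$, where

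$$B=\int\pi_{r-1}(t)\big(|\phi_t\rangle\langle\phi_t|-\sigma\big)\,dt.$$

The matrix $B$ has zero diagonal. The Fisher information of a measurement is at most the quantum Fisher information [9], [6]. For the family $\sigma+xB$ at $x=0$ this reads

$$\mathsf E_Q(Y_r^2\mid\text{past})\le\sum_{j,l}\frac{2|B_{jl}|^2}{\sigma_j+\sigma_l}\le\frac{4q}d\sum_j|\hat\pi_{r-1}(\mu_j)|^2+\frac qd\sum_{j\ne l}|\hat\pi_{r-1}(\mu_j-\mu_l)|^2.$$

By Lemma 3(c), this is at most $Cq(\log N)^{-2}$ whenever $|Z_{r-1}-1|\le1/2$.

Let $\tau'$ be the first $r$ with $|Z_r-1|>1/2$, or $m$ if there is none. We obtain

$$\mathsf E_Q|Z_{\tau'}-1|\le C\sqrt{mq}/\log N+o(1)=o(1).$$

Thus $Z_m\to1$ in $Q$-probability. The density of $\int P_tw_0\,dt$ with respect to $Q$ is at least $Z_m$. So the total variation distance is at most $\mathsf E_Q(1-Z_m)_+=o(1)$. $\Box$

## 5. Attainment of the Bound

We now take $\mathcal H=L^2(\mathbb R)$, let $A$ be multiplication by $\lambda$, and put $\psi=\sqrt p$. The parameter is then the displacement of a particle on the line.

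**Theorem 2.** *For every $0<\alpha<2$ there is a mixture $p$ of normal densities of unit variance, satisfying (A), such that*

$$\limsup_{n\to\infty}\frac{m^{sc}(n)}{nb_n}=\kappa,\qquad\frac\kappa{20}\le\limsup_{n\to\infty}\frac{m^{ad}(n)}{nb_n}\le\kappa,$$

$$\limsup_{n\to\infty}\frac{\log(D_n^{ad}/D_n^*)}{\log n}\ge\frac\kappa{20}.$$

The density consists of a Gaussian core and a sequence of increasingly rare sparse components. The following lemma describes the effect of one component.

**Lemma 6.** *Given $0<\delta<1/10$ and $V\ge1$, there are $\varepsilon>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $0<q\le1/2$. Put $M=q^{-1}\log N$ and $T^2=\varepsilon/M$, and let $\nu_T$ be the uniform distribution on $\{\mu_j/T\}$. Suppose that*

$$p=g_1*(q\nu_T+\nu'+\nu''),\qquad1+\int\lambda^2d\nu'\le V,\qquad\nu''(\mathbb R)\le T^2,$$

*where $\nu',\nu''$ are positive measures. Then*

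$$D_m^{sc}\ge T^2\ \text{ for }m\le(1-5\delta)M,\qquad D_m^{ad}\ge T^2\ \text{ for }m\le M/20,\tag{14}$$

$$D_n^*\le C_\delta\,n^{-1}(nq)^ke^{-nq}+T^2N^{-1/2}\ \text{ for }n\ge1/q.\tag{15}$$

*Proof.* Expand $p^{*n}$ according to the number of factors $\nu_T$, which is binomial with parameters $n,q$. The terms with fewer than $k$ such factors have total weight at most $C_\delta(nq)^ke^{-nq}$ and Fisher information at most $J(g_n)=1/n$. The other terms have Fisher information at most

$$J(g_n*\nu_T^{*k})=T^2J(g_{nT^2}*\nu^{*k})\le T^2N^{-1/2}.$$

Here we used Lemma 3(b) and $nT^2\ge\varepsilon/\log N\ge(\log N)^{-2}$. Convexity gives (15).

To prove (14), realize $p$ as the density of $\xi+\lambda$, where $\xi$ is standard normal and independent of $\lambda$. Let the sample space of $\lambda$ be the disjoint union of three parts carrying $q\nu_T$, $\nu'$ and $\nu''$. The model embeds isometrically into $L^2$ of the product space, with $\psi_\theta=e^{-i\theta(\xi+\lambda)}$. Every measurement extends to this larger space.

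Let $e_1,\dots,e_d$ be the normalized indicators of the atoms of the first part, and $e_0$ the normalized indicator of the rest. Let $\tilde\lambda$ equal zero on the first part and $\lambda$ elsewhere. Then $\langle\phi_t|\psi_{Tt}\rangle=\mathsf Ee^{-iTt(\xi+\tilde\lambda)}$, so

$$1-|\langle\phi_t|\psi_{Tt}\rangle|^2\le2\big(1-\operatorname{Re}\langle\phi_t|\psi_{Tt}\rangle\big)\le T^2(Vt^2+4).$$

By (3), for $m\le M$ the replacement of $\psi_{Tt}$ by $\phi_t$ changes the outcome distribution by at most

$$\sqrt{\varepsilon(Vt^2+4)}.\tag{16}$$

Suppose that an estimate of one of the kinds in (14) has risk less than $T^2$. Apply Lemma 5 to its measurements, compressed to the span of the $e_j$. Apply it again after the shift $t\mapsto t+a$, which is a unitary transformation preserving $\sigma$. We obtain priors $w_0\le2w/\delta$ and $w_1\le2w(\cdot-a)/\delta$ whose mixtures of the $P_t$ are both within $o(1)$ of the same $Q$.

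Choose $a$ large in terms of $\delta$. By Chebyshev's inequality, in the original model with $\theta=Tt$ the event $\{\hat\theta>aT/2\}$ has probability at most $0.1$ under $w_0$ and at least $0.9$ under $w_1$. Now choose $\varepsilon$, in terms of $a$, $\delta$ and $V$, so that the mean of (16) under either prior is at most $0.1$. The two probabilities then differ by at most $0.2+o(1)$, a contradiction for large $N$. $\Box$

*Proof of Theorem 2.* Take positive $\delta_l\to0$ with $\delta_l<\min(\kappa,1/10)$. We define successively components $q_l\nu_l$, each of the form $q\nu_T$ in Lemma 6, and put

$$p=g_1*\Big[\big(1-\sum_lq_l\big)\nu_0+\sum_{l\ge1}q_l\nu_l\Big],\tag{17}$$

where $\nu_0$ is the unit mass at zero.

At stage $l$ use $\delta=\delta_l$ and $V=1+\sum_{j<l}q_j\int\lambda^2d\nu_j$. These fix $\varepsilon$, $k$ and $N_0$. For an integer $n=n_l\ge l$, to be chosen large, put

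$$q_l=(1+\delta)\frac{\log\log n}n,\qquad N=n^{\kappa-\delta},\qquad\text{so that}\qquad M=\frac{\kappa-\delta}{1+\delta}\,nb_n,\qquad T_l^2=\frac\varepsilon M.$$

We require

$$N\ge N_0,\qquad q_l\le2^{-l}\min(1,T_1^2,\dots,T_{l-1}^2).\tag{18}$$

Then Lemma 6 applies to the final density (17) at every stage. The measure $\nu'$ consists of the mass at zero and the earlier components, and $\nu''$ consists of the later ones. Each of the following three properties also holds once $n$ is large enough.

First,

$$q_l\int|\lambda|^\alpha d\nu_l\le q_l(2N/T_l)^\alpha=n^{-\alpha\delta+o(1)}\le2^{-l}.$$

Together with $J(p)\le J(g_1)=1$, this gives (A).

Second, $e^{-nq_l}=(\log n)^{-1-\delta}$, so (15) gives $D_n^*<T_l^2$. By (14),

$$m^{sc}(n)>(1-5\delta)M,\qquad m^{ad}(n)>M/20.$$

Third, let $n'=\lfloor M/20\rfloor=n^{1+o(1)}$. Then $D_{n'}^{ad}\ge T_l^2$ by (14), while (15) gives $D_{n'}^*\le CT_l^2(\log N)^kN^{-1/20}$ with $C$ independent of $n$. Hence

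$$D_{n'}^{ad}/D_{n'}^*\ge(n')^{(\kappa-2\delta)/20}.$$

Letting $l\to\infty$ proves the lower bounds. The upper bounds follow from Theorem 1. $\Box$

## 6. The Case of No Moments

The moment condition limits the width of a component of given weight. Without it, a sparse component can stay hidden from separate measurements much longer.

**Theorem 3.** *If $D_1^*<\infty$, then $\log m^{sc}(n)=o(n)$. Conversely, for every sequence $r_n=o(n)$ there is a state with $D_1^*\le1/4$ for which $m^{ad}(n)>e^{r_n}$ for infinitely many $n$.*

*Proof.* For every small $x\ne0$, (2) gives

$$m^{sc}(n)\le1+D_1^*/D_n^*\le1+4D_1^*x^{-2}|f(x)|^{-2n}.$$

Since $|f(x)|\to1$ as $x\to0$, the first assertion follows.

For the converse we may assume $r_n\ge\sqrt n$. Repeat the construction (17), (18) with a fixed $\delta$, taking at stage $l$

$$q_l=2r_n/n,\qquad\log N=20q_le^{r_n},\qquad n=n_l.$$

Then $M=20e^{r_n}$ and $T_l^2=\varepsilon e^{-r_n}/20$. For large $n$ the conditions (18) hold, and (15) gives

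$$D_n^*\le Cr_n^ke^{-2r_n}+T_l^2N^{-1/2}<T_l^2.$$

By (14), $D_m^{ad}\ge T_l^2$ for all $m\le e^{r_n}$. $\Box$

## 7. Appendix

*Proof of Lemma 1.* For a mixture $S=\sum_u\pi_u|u\rangle\langle u|$ write $S(z)=\sum_u\pi_u|z(u)|^2$. Let $S_r$ be the posterior mean state after $r-1$ outcomes, for the uniform prior on $\mathcal G$. Put $\bar S=m^{-1}\sum_rS_r$, and let $e$ be a unit eigenvector for its largest eigenvalue.

Let $v$ be the true state, $P(z)=|z(v)|^2$, and

$$\beta(S)=\int S(z)^\delta P(z)^{1-\delta}d\gamma.$$

By Bayes' formula, $\prod_rS_r(z_r)\ge|\mathcal G|^{-1}\prod_rP(z_r)$. The product $\prod_r(S_r(z_r)/P(z_r))^\delta/\beta(S_r)$ has mean one. By Markov's inequality and concavity of $\beta$, with probability at least $1-\eta$,

$$m\big(1-\beta(\bar S)\big)\le-\sum_r\log\beta(S_r)\le\delta\log|\mathcal G|+\log(1/\eta).$$

It remains to show that

$$1-\beta(\bar S)\ge\delta(1-2\delta)\big(1-|\langle e|v\rangle|^2\big).\tag{19}$$

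Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $\mathcal G$. We have $\|\bar S-|v\rangle\langle v|\|_1=o(1)$. By the spectral decomposition of this difference, $\bar S(z)-P(z)=o(1)$ in $L^2(\gamma)$.

Put $a=\bar Sv-\langle v|\bar Sv\rangle v$. Then $a\perp v$ and $\|a\|=o(1)$. On $e^\perp$ the eigenvalues of $\bar S$ are $o(1)$, while $\langle v|\bar Sv\rangle=1-o(1)$. Hence

$$\|a\|^2\ge(1-o(1))\big(1-|\langle e|v\rangle|^2\big).$$

For a small fixed $b>0$ define

$$U=2\exp(b)\,\mathbf 1\{|z(v)|^2>b\}\operatorname{Re}\frac{z(a)}{z(v)}.$$

Under $\gamma$, the variable $z(v)$ is independent of the restriction of $z$ to $v^\perp$, and $\gamma(|z(v)|^2>b)=\exp(-b)$. Therefore

$$\int UP\,d\gamma=0,\qquad\int U\bar S\,d\gamma=2\operatorname{Re}\langle v|\bar Sa\rangle=2\|a\|^2,\qquad\int U^2P\,d\gamma=2\exp(b)\|a\|^2.$$

Since $|U|\le C_b|z(a)|$, the integral of $U^2\exp|U|$ against either $P$ or $\bar S$ equals $(2\exp(b)+o(1))\|a\|^2$. Now integrate the inequality

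$$\bar S^\delta P^{1-\delta}\le\delta\bar S\exp(-(1-\delta)U)+(1-\delta)P\exp(\delta U),$$

using $\exp y\le1+y+\frac12y^2\exp|y|$. This gives

$$1-\beta(\bar S)\ge\delta(1-\delta)\big(2-\exp(b)-o(1)\big)\|a\|^2.$$

Choosing first $b$ and then $\varepsilon$ small proves (19). $\Box$

*Proof of Lemma 3.* Let the $\mu_j$ be independent and uniform on $[N,2N]$. They are almost surely distinct, and

$$|\mathsf Ee^{i\mu_jx}|\le\min\big(1,\,2/(N|x|)\big).\tag{20}$$

We show that each property holds with probability tending to one.

(a) There are at most $(2d+1)^{2h}$ integer vectors with $0<\sum|n_j|\le2h$. For each of them, $|\sum n_j\mu_j|\le1$ has probability at most $2/N$. Since $d^{2h}=o(N)$, with probability tending to one none of these events occurs. Then every nonconstant monomial of degree at most $2h$ on the torus has mean zero under $w$.

(b) Let $u=g_\tau*\nu^{*k}$. By (20) and the moment inequality for sums of bounded independent variables,

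$$\mathsf E|\hat\nu(x)|^{2k}\le C\big[\min(1,2/(N|x|))^{2k}+d^{-k}\big].$$

As $d^{-k}\le CN^{-4}$, Plancherel's theorem gives $\mathsf E\|u'\|_2^2\le CN^{-3}$. The measure $\nu^{*k}$ is supported in $[kN,2kN]$, so the integral of $|u'|$ outside $[0,3kN]$ is at most $1/N$. Applying the Cauchy–Schwarz inequality inside this interval, we get $\mathsf E\|u'\|_1\le C/N$. Hence $\|u'\|_1\le N^{-0.9}$ with probability tending to one.

The function $u'/u$ is a conditional expectation of $g_\tau'/g_\tau$, so $\int(u'/u)^4u\le3\tau^{-2}$. By Hölder's inequality,

$$J(u)\le\|u'\|_1^{2/3}(3\tau^{-2})^{1/3}\le N^{-1/2}.$$

(c) We use Maurey's sampling device, as in [14], and Talagrand's inequality in the following form [5]. Let $\xi_j$ be independent identically distributed centred vectors in a Hilbert space with $\|\xi_j\|\le b$. Put $Z=\|\sum\xi_j\|$ and

$$v=\sup_{\|a\|=1}\sum_j\mathsf E|\langle a|\xi_j\rangle|^2+2b\,\mathsf EZ.$$

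Then $\mathsf P(Z\ge\mathsf EZ+x)\le\exp\big(-x^2/(2v+2bx/3)\big)$.

Put

$$\varepsilon=(\log N)^{-2},\qquad K=\lceil(\log N)^6\rceil,\qquad X(t)=d^{-1/2}\sum_je^{i\mu_jt}.$$

Consider configurations of points $t_1,\dots,t_K,t_1',\dots,t_K'$ in $N^{-3}\mathbb Z\cap[-N,N]$. There are $\exp(O(K\log N))$ of them. Call a configuration *generic* if zero and the $K^2$ differences $t_a-t_b'$ are at mutual distances at least $N^{-1+\delta/2}$. Introduce the unit vector $\Phi(\mu)=K^{-1}(e^{i\mu(t_a-t_b')})_{a,b}$ in $\mathbb C^{K^2}$, and let

$$U=K^{-2}\sum_{a,b}|X(t_a-t_b')|^2=\Big\|d^{-1/2}\sum_j\Phi(\mu_j)\Big\|^2.$$

For a generic configuration, (20) gives

$$\|\mathsf E\Phi\|\le2N^{-\delta/2},\qquad\big\|\mathsf E|\Phi\rangle\langle\Phi|\big\|\le K^{-2}+2N^{-\delta/2}.$$

Apply Talagrand's inequality to $\xi_j=d^{-1/2}(\Phi(\mu_j)-\mathsf E\Phi)$. Here $\mathsf EZ\le1$, $b=2d^{-1/2}$ and $v\le2K^{-2}$. Since $d\le N^{\delta/4}$, we also have $\sqrt d\,\|\mathsf E\Phi\|=o(\varepsilon)$. Therefore

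$$\mathsf P(U>1+3\varepsilon)\le\exp(-\varepsilon^2K^2/5)\le\exp\big(-K(\log N)^2/5\big).$$

So, with probability tending to one, $U\le1+3\varepsilon$ for all generic configurations. Fix frequencies with this property.

Let $\pi$ be as in (c). Its mass outside $[-N,N]$ is $O(N^{-2})$. Its normalized restriction to $[-N,N]$ has density at most $3N^{1-\delta}$. Draw $2K$ independent points from this restriction and round them to the grid. The rounding changes $U$ by $O(dN^{-2})$. The resulting configuration fails to be generic with probability $O(K^4N^{-\delta/2})$, and $U\le d\le N^{\delta/4}$ always. Taking the mean of $U$, we obtain

$$\iint|X(t-t')|^2\pi(t)\pi(t')\,dt\,dt'\le(1+4\varepsilon)\Big(\int\pi\Big)^2.$$

The left side equals $(\int\pi)^2+d^{-1}\sum_{j\ne l}|\hat\pi(\mu_j-\mu_l)|^2$, which bounds the second sum in (c). For the first sum, the Cauchy–Schwarz inequality gives

$$\sum_j|\hat\pi(\mu_j)|^2=\sqrt d\iint X(t-t')\pi(t)\pi(t')\,dt\,dt'\le C\sqrt d=o(\varepsilon d).\qquad\Box$$
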